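# A Slack-Based Approach to Cost Minimization with Exact Timing Constraints and Prescribed Resource Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear relaxation with a provable quality guarantee is presented for minimizing the resource cost of a schedule under exact timing constraints. These may include data dependencies, a latency bound, minimal and maximal time lags, and the iteration interval of a loop. The resource demands of each operation are prescribed, so there is no module selection. Let $n$ count the operations and resource types. Let $\Delta$ be the largest number of ranges $[2^i,2^{i+1})$ that contain occupation times of one resource type. Thus $\Delta=1$ if each type has one occupation time, and $\Delta=\mathcal O(\log n)$ if occupation times are polynomially bounded.

(1) We show that the relaxations of the flow model and of the time-indexed models can miss the optimum by a factor $\Omega(\sqrt n)$. (2) We introduce an exponential family of valid inequalities, in the start times and the allocation alone, that reduces this factor to $\mathcal O(\Delta\log^4 n)$. (3) We obtain a randomized polynomial-time algorithm with the same approximation ratio that violates no timing constraint. For loops, it returns a fully-static binding. (4) Finally, we show that no ratio polylogarithmic in $n$ is possible with module selection or with unrestricted $\Delta$, unless $\mathcal{NP}$ has randomized quasi-polynomial algorithms.

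# Chapter 1: Introduction

In hardware synthesis, signal processing and project planning, the timing of a system is often fixed by its environment. A filter has to keep up with its sample rate, and a project has a completion date. The designer then has to find the cheapest set of resources that meets this timing.

The problem is called time-constrained scheduling in high-level synthesis [PK89, HLH91] and the resource investment problem in operations research [Möh84, NSZ03]. It is $\mathcal{NP}$-hard and is usually treated by heuristics or by integer linear programming (ILP). We ask whether it has a relaxation that is provably close to the optimum and that remains tractable for large latency bounds.

## 1.1 Relaxations and approximation techniques for scheduling problems

The models of Hwang et al. [HLH91] and of Gebotys and Elmasry [GE93] have one variable per operation and time step. Their structure was analyzed by Chaudhuri et al. [CWM94]. Teich and Thiele [TT96], whose report is our starting point, removed the dependence on the latency bound by describing resources as a flow. They extended the model to loops with fully-static bindings, and they tightened it by better constants and valid inequalities. Section 2.2.2 shows that all these relaxations can be wrong by a polynomial factor.

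Approximation algorithms for precedence graphs have mostly kept the allocation fixed and given up time. Examples are list scheduling with typed resources [Jaf80] and the loop schedules of [GS94]. Hardness results for dedicated resources are discussed in [DKR+22, GRT26]. A schedule that is too long, however, does not tell how many resources are needed to meet a given bound.

Two special cases with exact timing are well studied. For independent operations with time windows and one resource type, ratios below $\log n$ are known [CGKN04, Cub26]. The bandwidth problem is, up to a factor of two, a special case with maximal time lags (Example 6.1). Feige [Fei00] gave a polylogarithmic ratio for it, which was improved in [DV01]. We do not improve the ratios for these two cases. For precedence graphs with arbitrarily many resource types and an exact latency bound or iteration interval, we know of no earlier ratio $n^{o(1)}$ for the cost, even with unit execution times.

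Several of our tools are known. Spreading constraints go back to [ENRS00] and were used for bandwidth in [BKRV00]. Building an embedding from random partitions is due to Rao [Rao99]. Bounding the load by counting tuples of logarithmic length is due to Feige [Fei00]. In Feige's analysis, the metric is given by the input. Our contribution is to take it from the *slacks of a fractional schedule*, which keeps the timing exact, and to control this variable metric by linear inequalities, also modulo an iteration interval.

## 1.2 Overview

For prescribed resource demands, we will 1) introduce a relaxation called the *slack model* (Chapter 2) and 2) prove that its integrality gap is $\mathcal O(\Delta\log^4n)$ (Chapter 3). Then we 3) apply it to pipelined resources and loops (Chapter 4) and 4) show how to attain the guarantee in randomized polynomial time (Chapter 5). Finally, we 5) give hard examples showing that neither the restriction to prescribed types nor the dependence on $\Delta$ can simply be dropped (Chapter 6).

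# Chapter 2: Slack-Based Approach to Solving Scheduling Problems

## 2.1 Notation and problem formulation

**Definition 2.1 (Timing graph)** *A* timing graph *is a directed graph on a set $V$ of operations and an origin $v_0$, with an integer* lag *$w_e$ for each arc $e\in E$. For every $v\in V$, it contains the arcs $(v_0,v)$ and $(v,v_0)$. The* slack *of $e=(u,v)$ at a real vector $t$ is*
$$\sigma_e(t)=t_v-t_u-w_e .$$
*The vector $t$ is* admissible *if $t_{v_0}=0$ and all slacks are nonnegative. A* schedule *is an integral admissible vector.*

Of parallel arcs, we keep one with the largest lag. We assume that an admissible vector exists, which can be tested by a longest path computation. Since the lags are integers, rounding down all entries of an admissible vector gives a schedule.

**Definition 2.2 (Specification)** *A* specification *consists of a timing graph and*

- *a set $V_T$ of resource types with integer costs $c_k\ge 0$;*
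- *an* iteration interval *$P$, which is a positive integer or $\infty$;*
- *an integer* occupation time *$p_v$ with $1\le p_v\le P$ for each $v\in V$;*
- *an integer* demand *$q_{v,k}\ge 0$ for each $v\in V$ and $k\in V_T$.*

All numbers are encoded in binary. Types that no operation demands are omitted.

**Definition 2.3 (Allocation and cost)** *In a schedule $t$, operation $v$ is* busy *in the steps $t_v,\dots,t_v+p_v-1$, taken modulo $P$ if $P$ is finite. The* allocation *$\alpha_k(t)$ is the maximum, over all steps, of the total demand of the busy operations for type $k$. The* cost *of $t$ is $\sum_k c_k\alpha_k(t)$, and* OPT *is the least cost of a schedule.*

**Example 2.1** *Consider an acyclic problem graph with integer execution times $d_v\ge 1$, a latency bound $\bar L$, and one prescribed type per operation. A data dependency $(u,v)$ gets the lag $d_u$. The arc $(v_0,v)$ gets the lag $0$, and $(v,v_0)$ gets the lag $d_v-\bar L$. With $p_v=d_v$, $P=\infty$ and demands in $\{0,1\}$, we obtain the cost minimization problem of [TT96] without module selection.*

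**Definition 2.4 (Class)** *For a type $k$ and $p\in\{1,2,4,\dots\}$, let*
$$K_{k,p}=\{v\in V: q_{v,k}>0,\ p\le p_v<2p\}.$$
*The nonempty sets $K_{k,p}$ are the* classes *of type $k$. Their number is $\Delta_k$, and $\Delta=\max_k\Delta_k$.*

Logarithms are binary. If the occupation times on type $k$ lie between $p_{\min}$ and $p_{\max}$, then $\Delta_k\le 2+\log(p_{\max}/p_{\min})$. The lags, the latency bound and $P$ have no influence on $\Delta$.

We put $n=\max\{4,|V|+|V_T|+1\}$ and $\lambda=\lceil\log n\rceil$. For real $x$, let $\|x\|$ be the distance from $x$ to the nearest multiple of $P$. If $P=\infty$, let $\|x\|=|x|$ and $1/P=0$. In both cases, $\|\cdot\|$ satisfies the triangle inequality, and $\|x\|\le|x|$.

## 2.2 LP-models for cost minimization

### 2.2.1 Idea of the slack model

Let $\tau$ be an admissible vector. The model can be explained by answering three questions.

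1. *How may the operations be moved?* If node $v$ is displaced by $f(v)$, the constraint of an arc $e=(u,v)$ remains satisfied as long as $|f(u)-f(v)|\le\sigma_e(\tau)$. The slacks therefore act as distances.
2. *When does moving them not help?* Operations that start at nearly the same time and are joined by walks of small slack stay together under every such displacement.
3. *How is this excluded by linear constraints?* The slack of a fixed walk is an affine function of the start times, and its total lag is a constant. Absolute values and reduction modulo $P$ need only be applied to this constant.

### 2.2.2 Existing approaches

**Theorem 2.1 (Gap of existing models)** *For every $g\ge 2$, there is an acyclic problem graph with $|V|=g^2$ unit-time operations and prescribed types on which* OPT *exceeds the LP-values of the models in [HLH91], [GE93] and [TT96] by a factor of more than $g/2$. For the flow model, this holds with the optimized constants and additional inequalities of [TT96, Section 3.3].*

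**Proof:** Take layers $0,\dots,g-1$ of $g$ operations each. Every operation precedes all operations of the next layer. Each layer has its own type of cost one, and $\bar L=2g-1$.

1) In a schedule, let layer $i$ use $m_i$ time steps. Then $\sum_i m_i\le 2g-1$, and the cost is at least $\sum_i g/m_i\ge g^3/(2g-1)>g^2/2$.

2) For $j=0,\dots,g-1$, consider the schedule that starts all of layer $i$ at time $i+j$. The average of the time-indexed vectors of these schedules satisfies all assignment and dependency constraints. It has load at most one per type and step. Hence both time-indexed relaxations have value at most $g$.

3) In the flow model, start layer $i$ at time $i$. Put flow $1/g$ on every flow edge between distinct nodes, including the resource nodes. Each operation then receives and emits one unit, and each resource node emits one unit. The optimized constant in the sequentialization constraints is $g$, so these read $0\ge 1+(1/g-1)g$ and hold. Opposite flow variables sum to $2/g\le1$, and the ASAP and ALAP bounds hold. The value is again at most $g$. □

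### 2.2.3 The slack model

A *walk* has at most $n$ arcs and may traverse them in either direction. For a walk $W$ from $u$ to $v$, let $w(W)$ be the sum of the lags of its forward arcs minus the sum of the lags of its backward arcs. Let $\sigma_W(t)$ be the sum of the slacks of all its arcs, counted with multiplicity. Define
$$\ell_W(t)=\|w(W)\|+\sigma_W(t).$$
This is an affine function of $t$.

If $t$ is admissible, summing along $W$ gives $|t_v-t_u-w(W)|\le\sigma_W(t)$. Therefore,
$$\|t_v-t_u\|\ \le\ \ell_W(t)\ \le\ \|t_v-t_u\|+2\sigma_W(t). \tag{2.1}$$

The slack model has the real variables $t_v$ and $a_k$.

- *Objective function:* minimize $\sum_k c_ka_k$.
- *Timing constraints* (type T): $t$ is admissible.
- *Bounds* (type B): $\max_v q_{v,k}\le a_k\le\sum_v q_{v,k}$ for all $k$.
- *Utilization constraints* (type U), for finite $P$: $\sum_v q_{v,k}p_v\le Pa_k$ for all $k$.
- *Spreading constraints* (type S):
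$$\sum_{v\in S}q_{v,k}\left(1-\frac{\ell_{W_v}(t)}{2R}\right)\ \le\ \frac{5R}{p}\,a_k . \tag{2.2}$$
There is one such inequality for each class $K_{k,p}$, each $u\in K_{k,p}$, each radius $R\in\{p,2p,4p,\dots,2^{\lambda+3}p\}$, each $S\subseteq K_{k,p}$, and each choice of walks $W_v$ from $u$ to the nodes $v\in S$.

The optimal value is denoted by $z_{LP}$. Neither the number of variables nor the number of inequalities depends on the latency bound.

**Lemma 2.1 (Validity)** *For every schedule $t$, the point $(t,\alpha(t))$ is feasible for the slack model.*

**Proof:** Types T, B and U are immediate. For type S, call $v\in K_{k,p}$ *near* if $\|t_v-t_u\|<2R$.

A near operation is busy in the $p$ distinct steps $t_v,\dots,t_v+p-1$. All these steps lie in a common set of at most $4R+p\le5R$ steps. Hence the near operations have total demand at most $5R\alpha_k(t)/p$.

By (2.1), a near operation contributes at most $q_{v,k}$ to the left side of (2.2), and any other operation contributes at most zero. □

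**Example 2.2** *In the instance of Theorem 2.1, let $s_i$ be the mean slack of the arcs from layer $i$ to layer $i+1$. Then $\sum_i s_i\le g-1$, so at least half of these $g-1$ numbers are at most $2$. Apply (2.2) to all of layer $i$, with $R=4$ and the walks $u\to x\leftarrow v$ through a node $x$ of layer $i+1$. Averaging over $u$ and $x$ gives $g(1-s_i/4)\le20a_i$. Hence $z_{LP}\ge g(g-1)/80$, which is the correct order of magnitude.*

The following is our main result.

**Theorem 2.2 (Quality of the slack model)** *There is an integer $\eta=\mathcal O(\log^4n)$, depending only on $n$, such that the following holds for every specification.*

1. *$z_{LP}\le\mathrm{OPT}\le\eta\Delta\, z_{LP}$.*
2. *A schedule of cost at most $\eta\Delta\cdot\mathrm{OPT}$ can be computed.*
3. *Given bounds $\bar\alpha_k$, one can either establish that no schedule has $\alpha_k(t)\le\bar\alpha_k$ for all $k$, or compute a schedule with $\alpha_k(t)\le\eta\Delta_k\bar\alpha_k$ for all $k$.*

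*Both algorithms are randomized and always correct. Their expected running time is polynomial in the binary length of the input.*

Part 1 is proved in Chapter 3, and parts 2 and 3 in Section 5.1. In the setting of Example 2.1, the constraints of types B and S can be added directly to the flow model, with $a_k$ equal to the flow leaving resource node $k$. Its relaxation then has the guarantee of part 1.

# Chapter 3: Analysis of the Slack Model

## 3.1 Sparse points

Let $(\tau,a)$ be a rational point that satisfies the constraints of types T, B and U. We write $\sigma_e=\sigma_e(\tau)$.

**Definition 3.1 (Slack distance)** *The* slack distance *$\rho(u,v)$ is the least value of $\sigma_W(\tau)$ over the walks $W$ from $u$ to $v$.*

This is a pseudometric on $V\cup\{v_0\}$. Its largest value is denoted by $\rho_{\max}$.

**Definition 3.2 (Sparse point)** *The point $(\tau,a)$ is* sparse *if for every class $K_{k,p}$, every $u\in K_{k,p}$ and every radius $R$ as in (2.2), the set*
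$$S(u,R)=\{v\in K_{k,p}:\ \|\tau_v-\tau_u\|+2\rho(u,v)\le R\}$$
*satisfies*
$$\sum_{v\in S(u,R)}q_{v,k}\le\frac{10R}{p}\,a_k. \tag{3.1}$$

**Lemma 3.1 (Separation)** *In polynomial time, one can either verify that $(\tau,a)$ is sparse or find a violated constraint of type S. In particular, every feasible point of the slack model is sparse.*

**Proof:** Compute $\rho$ and test the polynomially many conditions (3.1). If one fails, take $S=S(u,R)$, and let $W_v$ be a walk of least slack from $u$ to $v$. By (2.1), $\ell_{W_v}(\tau)\le R$ for all $v\in S$. Hence the left side of (2.2) is at least $\frac12\sum_{v\in S}q_{v,k}>5Ra_k/p$. □

## 3.2 Random displacements

We need a displacement that is small across each arc. At the same time, it must leave each node uncertain even when the displacements of distant nodes are known. We use the following standard result.

**Lemma 3.2 (Padded partitions [LS93, Bar96])** *There is an integer constant $\gamma\ge1$ with the following property. Given a pseudometric on at most $n$ points and $r>0$, one can sample in polynomial time a partition into clusters of diameter at most $r/2$ in which each point is* padded *with probability at least $1/2$. Here, a point is padded if its cluster contains the ball of radius $r/(\gamma\lambda)$ around it.*

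**Lemma 3.3 (Displacement)** *Let $\beta=64\gamma\lambda^2$. There is a random function $f:V\cup\{v_0\}\to\mathbf R$ with the following properties.*

a) *With probability at least $31/32$, every arc $e=(u,v)$ satisfies $|f(u)-f(v)|\le\sigma_e/2$.*

b) *Let $U$ be a nonempty set of nodes, and let $\rho(v,U)\ge1$. Then $f(v)=Z+Z'$, where $Z$ is a centered Gaussian variable that has standard deviation at least $\rho(v,U)/\beta$ and is independent of the pair $(Z',f|_U)$.*

**Proof:** 1) *Construction.* A *scale* is a power of two $r$ with $1\le r\le\rho_{\max}$. For each scale, put $\sigma^r_e=\sigma_e$ if $\sigma_e>r/(2n)$, and $\sigma^r_e=0$ otherwise. Let $\rho_r$ be the undirected shortest path distance for these lengths. A path has fewer than $n$ arcs, so $\rho<\rho_r+r/2$.

Apply Lemma 3.2 to $\rho_r$ and $r$, independently $M=24\lambda$ times. By Hoeffding's inequality, a given node is padded fewer than $M/4$ times with probability at most $e^{-M/8}\le n^{-3}$. We repeat the sampling until every node is padded at least $M/4$ times, and then keep the partitions fixed. Every cluster of scale $r$ has $\rho$-diameter less than $r$.

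For a cluster $C$ of scale $r$ with complement $\bar C$, define
$$\varphi_C(v)=\min\left\{\frac{r}{\gamma\lambda},\ \rho_r(v,\bar C)\right\},$$
where the distance to the empty set is infinite. This function vanishes outside $C$. It equals $r/(\gamma\lambda)$ at the padded nodes of $C$.

Clusters of different partitions are counted separately. With independent centered Gaussian variables $\xi_C$ of standard deviation $\kappa=1/(16\lambda\sqrt M)$, let
$$f=\sum_C\xi_C\,\varphi_C. \tag{3.2}$$

2) *Property a).* Fix an arc $e=(u,v)$. If $\sigma_e=0$, then $f(u)=f(v)$. So let $\sigma_e>0$.

In each partition of scale $r$, at most two clusters have $\varphi_C(u)\ne\varphi_C(v)$. For these, the difference is at most $\min\{r,\sigma_e^r\}$. Consider the sum $\sum_r\min\{r,\sigma^r_e\}^2$:

- the scales $r\le\sigma_e$ contribute at most $\frac43\sigma_e^2$ together;
- the at most $\lambda+1$ scales with $\sigma_e<r<2n\sigma_e$ contribute $\sigma_e^2$ each;
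- all larger scales contribute zero.

Since $\lambda\ge2$, the sum is at most $3\lambda\sigma_e^2$. Therefore,
$$\operatorname{Var}\big(f(u)-f(v)\big)\le 6\kappa^2M\lambda\,\sigma_e^2=\frac{3\sigma_e^2}{128\lambda}.$$
The Gaussian tail bound gives $\Pr[|f(u)-f(v)|>\sigma_e/2]\le2e^{-16\lambda/3}\le2n^{-5}$. There are at most $n^2$ arcs, and $2n^{-3}\le1/32$.

3) *Property b).* Choose the scale $r$ with $\rho(v,U)/2<r\le\rho(v,U)$. No cluster of this scale that contains $v$ meets $U$. Let $Z$ be the contribution of these clusters to $f(v)$. Their coefficients occur neither in $Z'=f(v)-Z$ nor in $f|_U$, which proves independence.

The node $v$ is padded in at least $M/4$ of these clusters. Hence the standard deviation of $Z$ is at least
$$\kappa\sqrt{M/4}\cdot\frac r{\gamma\lambda}=\frac{r}{32\gamma\lambda^2}\ge\frac{\rho(v,U)}{\beta}.\qquad\square$$

## 3.3 Rounding a sparse point

Put $m=5\lambda$ and $\eta=808\,m\beta\lambda$. Then $\eta=\mathcal O(\log^4n)$.

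**Theorem 3.1 (Rounding)** *Given a sparse point $(\tau,a)$, a schedule $t$ with $\alpha_k(t)\le\eta\Delta_ka_k$ for all $k$ can be computed in expected polynomial time.*

**Proof:** 1) *The schedule.* Take $f$ from Lemma 3.3, let $y=\tau+f$, and let $\mathcal A$ be the event in property a).

The algorithm needs the Gaussian variables only to polynomially many bits. Let $J$ be the number of terms in (3.2). Replace each $\xi_C$ by a rational number within $1/(2J\rho_{\max})$ of it, and call the resulting function $\tilde f$. If there is no scale, then $\tilde f=f=0$. The error $\tilde f-f$ is at most $1/2$ in absolute value at each node, and it changes by at most $\sigma_e/2$ across each arc $e$. Define
$$t_v=\big\lfloor\tau_v+\tilde f(v)-\tilde f(v_0)\big\rfloor .$$

If $\mathcal A$ holds, then $\tilde f$ changes by at most $\sigma_e$ across each arc $e$. Hence the vector inside the brackets is admissible, and $t$ is a schedule. Moreover, for all $u$ and $v$,
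$$|(t_u-t_v)-(y_u-y_v)|\le2. \tag{3.3}$$

2) *Compatible operations.* Fix a class $K=K_{k,p}$, and write $q_v=q_{v,k}$. Call $u,v\in K$ *compatible* if
$$\|\tau_u-\tau_v\|\le2p+\rho(u,v).$$
This relation does not depend on $f$.

Suppose that $u,v\in K$ are busy in a common step. Their occupation times are at most $2p-1$, so $\|t_u-t_v\|\le2p-2$. By (3.3), $\|y_u-y_v\|\le2p$. If $\mathcal A$ holds, then also $|f(u)-f(v)|\le\rho(u,v)$, and so $u$ and $v$ are compatible.

3) *A consequence of sparsity.* Let $\theta(u,v)=p/\max\{p,\rho(u,v)\}$. We claim that for every $u\in K$,
$$\sum_{v\text{ compatible with }u}q_v\,\theta(u,v)\le201\,\lambda a_k. \tag{3.4}$$

Let $0\le i\le\lambda$. A compatible $v$ with $\rho(u,v)\le2^ip$ satisfies
$$\|\tau_u-\tau_v\|+2\rho(u,v)\le 2p+3\cdot2^ip\le2^{i+3}p.$$
By (3.1), these operations have total demand at most $80\cdot2^ia_k$.

Hence the operations with $\rho(u,v)\le p$ contribute at most $80a_k$ to (3.4). For $i=1,\dots,\lambda$, those with $2^{i-1}p<\rho(u,v)\le2^ip$ contribute at most $160a_k$. The remaining ones contribute at most $na_k2^{-\lambda}\le a_k$, because $q_v\le a_k$. The total is at most $(81+160\lambda)a_k\le201\lambda a_k$.

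4) *Probability of a collision.* We claim that for every nonempty $U\subseteq K$, every $u_1\in U$ and every $v\in K$,
$$\Pr\big[\,\|y_v-y_{u_1}\|\le2p\ \big|\ f|_U\big]\ \le\ 2\beta\sum_{u\in U}\theta(u,v)+\frac{4p}{P}. \tag{3.5}$$
If $\rho(v,U)<p$, the right side exceeds one. Otherwise, use property b) and condition on $Z'$ as well. The density $\psi$ of $Z$ is at most $\beta/(2\rho(v,U))$.

For finite $P$, the density of $Z$ modulo $P$ satisfies
$$\sum_{j\in\mathbf Z}\psi(x+jP)\le\max\psi+\frac1P .$$
To see this, remove a largest term from the sum. Since $\psi$ is unimodal, every other term is at most the mean of $\psi$ over the adjacent interval of length $P$ on the side of the removed term. These intervals are disjoint.

In both the finite and the infinite case, the event confines $Z$ to an interval or circular arc of length at most $4p$. Its probability is thus at most $2\beta p/\rho(v,U)+4p/P$. This proves (3.5).

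5) *Counting sequences.* Consider sequences $(u_1,\dots,u_i)$ of pairwise compatible operations of $K$, with repetitions allowed. Such a sequence is *crowded* if $\|y_{u_j}-y_{u_1}\|\le2p$ for all $j$. Let $Y_i$ be the sum of $q_{u_1}\cdots q_{u_i}$ over all crowded sequences of length $i$.

Whether a fixed sequence is crowded depends only on the values of $f$ at its members. We may therefore apply (3.5) to each extension by one operation $v$, multiply by $q_v$, and sum over $v$. The first term is bounded by (3.4), because $v$ must be compatible with every member. The second sums to at most $4a_k$, by the constraint of type U. For $i<m$, this gives
$$\mathbf E\,Y_{i+1}\le(402\,i\beta\lambda+4)\,a_k\,\mathbf E\,Y_i\le\frac{\eta a_k}{2}\,\mathbf E\,Y_i .$$
Since $Y_1\le na_k$, we obtain $\mathbf E\,Y_m\le n(\eta a_k/2)^m$. By Markov's inequality,
$$\Pr\big[Y_m>(\eta a_k)^m\big]\le n2^{-m}\le n^{-4}.$$

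6) *Conclusion.* There are at most $n^2$ classes. With probability at least $1-1/32-1/16$, the event $\mathcal A$ holds and $Y_m\le(\eta a_k)^m$ for every class.

Assume this, and let $X$ be the total demand of the operations of $K$ that are busy in some fixed step. By 2), every sequence of $m$ such operations is pairwise compatible and crowded. Hence $X^m\le Y_m$, and $X\le\eta a_k$. Summing over the classes of type $k$ gives $\alpha_k(t)\le\eta\Delta_ka_k$.

The number of scales is polynomial in the encoding length. The result can be checked in polynomial time, because the largest load occurs at a start time. We repeat the experiment until the check succeeds. □

**Proof of Theorem 2.2, part 1:** The first inequality follows from Lemma 2.1. An optimal vertex of the slack model is sparse by Lemma 3.1, so Theorem 3.1 gives the second. □

# Chapter 4: Pipelining

## 4.1 Pipelined resources

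On a pipelined resource, an operation delivers its result after $d_v$ steps but blocks the resource only for its data introduction interval. Definition 2.2 keeps these two quantities apart. The execution time $d_v$ enters the lags, and the data introduction interval becomes $p_v$. Theorem 2.2 therefore applies without change. For fully pipelined resources, we have $p_v=1$ and $\Delta=1$, whatever the execution times are.

## 4.2 Iterative scheduling with fully-static bindings

**Definition 4.1 (Iterative schedule)** *In an* iterative problem graph*, each operation has an integer execution time $d_v\ge1$ and needs one resource of a prescribed type. Each dependency $e=(u,v)$ has an integer index displacement $s_e\ge0$. An* iterative schedule *with integer iteration interval $P$ starts iteration $j$ of $v$ at the integer time $t_v+jP$, where*
$$t_v-t_u\ge d_u-s_eP\qquad\text{for all }e=(u,v).$$
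*A binding is* fully static *if all iterations of an operation use the same resource instance.*

**Theorem 4.1 (Cost minimization for loops)** *Let an iterative problem graph, an iteration interval $P\ge\max_vp_v$ and a latency bound be given for which an iterative schedule exists. In expected polynomial time, one can compute an iterative schedule with exactly this iteration interval and within the latency bound, together with a fully-static binding. Its cost is at most $2\eta\Delta$ times the least cost of any such schedule with any binding, including cyclo-static ones.*

**Proof:** For given $P$, the dependencies and the latency bound form a timing graph. Every binding of a schedule $t$ needs at least $\alpha_k(t)$ instances of type $k$. Hence OPT is a lower bound for all bindings.

Compute $t$ by Theorem 2.2. We bind it by the usual argument for circular arcs [Tuc75]. The at most $\alpha_k(t)$ operations of type $k$ that are busy in step $0$ modulo $P$ receive one instance each. The others occupy intervals of $\{1,\dots,P-1\}$, and the left-edge algorithm binds them to $\alpha_k(t)$ further instances. □

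The theorem also applies when $P$ equals the bound imposed by a critical cycle, so that the arcs of this cycle have no slack at all.

## 4.3 Minimizing the iteration interval

**Theorem 4.2 (Fixed allocation)** *Consider an iterative problem graph with $p_v=1$ for all $v$, a fixed allocation $\bar\alpha$, and no latency bound. Suppose that an iterative schedule with this allocation exists, and let $P^*$ be the least possible iteration interval. In expected polynomial time, one can compute a fully-static schedule that respects $\bar\alpha$ and has iteration interval at most $4\eta P^*$.*

**Proof:** 1) Every integer $P\ge P^*$ is feasible. Multiply the start times of an optimal schedule by $P/P^*$ and round down. The dependencies are preserved. Operations with different residues modulo $P^*$ are at distance at least one modulo $P$ before rounding, so their residues remain different.

2) The latency bound $nPd_{\max}$ may be imposed, where $d_{\max}=\max_v d_v$. Write $t_v=z_v+g_vP$ with $0\le z_v<P$, and keep the residues $z_v$. The dependencies become difference constraints on the integers $g_v$ with lags at most $d_{\max}$. Their least nonnegative solution has $g_v\le(|V|-1)d_{\max}$.

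3) Apply part 3 of Theorem 2.2 for $P=1,2,4,\dots$, skipping values without an admissible vector. For some $P<2P^*$, we obtain a schedule with $\alpha_k(t)\le\eta\bar\alpha_k$ for all $k$.

4) For each type $k$ and each residue modulo $P$, give the corresponding operations offsets $o_v\in\{0,\dots,\eta-1\}$, using each offset at most $\bar\alpha_k$ times. Put $t'_v=2\eta t_v+o_v$ and $P'=2\eta P$. Every dependency $e=(u,v)$ satisfies
$$t'_v-t'_u+s_eP'\ge2\eta d_u-\eta\ge d_u .$$
At most $\bar\alpha_k$ operations of type $k$ share a residue modulo $P'$, and we bind them to distinct instances. □

# Chapter 5: Solution Strategies

## 5.1 Determination of a sparse point

Lemma 3.1 does not find every violated spreading constraint. This causes no difficulty, because rounding needs only a sparse point.

We use the ellipsoid method in the following form [GLS88, Section 6.4]. Suppose that a polytope is defined by inequalities of known polynomial encoding length and is given by a separation oracle. Then one can find a point in it, or establish that it is empty, in oracle-polynomial time.

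**Proof of Theorem 2.2, parts 2 and 3:** 1) Let $Q$ be the feasible region of the slack model, intersected with an explicit list of additional linear constraints. Every defining inequality has polynomial encoding length.

Run the ellipsoid method on $Q$. For each query point, test the additional constraints and those of types T, B and U, and then apply Lemma 3.1. Return a violated inequality if one is found. Otherwise, stop with the query point, which is sparse.

Until we stop, all answers are those of a correct separation oracle for $Q$. In polynomial time, we therefore either learn that $Q$ is empty or obtain a sparse point that satisfies the additional constraints.

2) For part 3, add the constraints $a_k\le\bar\alpha_k$. If $Q$ is empty, Lemma 2.1 shows that no schedule respects these bounds. Otherwise, apply Theorem 3.1.

3) For part 2, add the constraint $\sum_kc_ka_k\le B$ for an integer $B$. Perform a binary search that keeps a lower value for which $Q$ is known to be empty and an upper value for which a sparse point has been found. Start with $-1$ and $\sum_{k,v}c_kq_{v,k}$.

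The search ends with consecutive values $B-1$ and $B$. By Lemma 2.1, $B-1<\mathrm{OPT}$. Since OPT is an integer, $B\le\mathrm{OPT}$. Theorem 3.1 now gives a schedule of cost at most $\eta\Delta B$. □

## 5.2 Widely varying execution times

For acyclic problem graphs, the dependence on $\Delta$ can be exchanged for a small increase of the latency.

**Corollary 5.1 (Arbitrary execution times)** *In the setting of Example 2.1, let $0<\varepsilon\le1$. In expected polynomial time, one can compute a schedule of latency at most $(1+\varepsilon)\bar L$ whose cost is $\mathcal O(\log^4n\,\log(n/\varepsilon))$ times the optimal cost for the latency bound $\bar L$.*

**Proof:** Call $v$ *short* if $d_v\le\varepsilon\bar L/n$, and set the demands of the short operations to zero. This does not increase OPT, and it gives $\Delta\le2+\log(n/\varepsilon)$. Apply Theorem 2.2 and sort the operations by start time.

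Now delay each operation by the total execution time of the short operations before it in this order. The latency grows by at most $\varepsilon\bar L$. If $u$ comes before $v$, then $t_v-t_u$ does not decrease. Hence the dependencies hold, and no new pair of operations overlaps. Since pairwise overlapping intervals have a common point, the largest load of the other operations does not grow.

The short operations are now pairwise disjoint. Restoring their demands needs at most one more resource of each type, which costs at most OPT. □

# Chapter 6: Hard Examples

**Example 6.1** *Given an undirected graph of bandwidth $b\ge 1$, take one unit-time operation per vertex, one resource type, and $\bar L=|V|$. Impose $|t_u-t_v|\le1$ for each edge. Cutting an optimal layout into blocks of $b$ vertices gives a schedule with allocation at most $b$. Sorting a schedule with allocation $\alpha$ gives a layout of bandwidth less than $2\alpha$. Bandwidth has no constant approximation ratio unless $\mathcal P=\mathcal{NP}$ [DFU11]. The same therefore holds for our problem with maximal time lags, even for $\Delta=1$.*

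For the two restrictions of Theorem 2.2, we use the problem MIN-REP. An instance has a set $A$ of labels and a family of *requirements*. Each requirement is a nonempty list of pairs of distinct labels. A solution is a set $B\subseteq A$ that contains both labels of at least one pair of every requirement, and $|B|$ is to be minimized.

Let $s$ be the total number of pairs. We may assume that $|A|\le2s$. For every fixed $\varepsilon>0$, approximating MIN-REP within $2^{\log^{1-\varepsilon}s}$ is $\mathcal{NP}$-hard under quasi-polynomial reductions [Kor01]. The chains below follow the reduction from label cover to label cut in [ZCTZ11].

**Theorem 6.1 (Limits of approximation)** *Let $\varepsilon>0$, and assume that $\mathcal{NP}$ has no randomized quasi-polynomial algorithms. Then no randomized polynomial-time algorithm approximates the least cost of an acyclic problem graph under an exact latency bound within $2^{\log^{1-\varepsilon}n}$ in either of the following cases:*

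1. *module selection is allowed, even with polynomially bounded execution times;*
2. *the types are prescribed, and the execution times are arbitrary binary numbers.*

**Proof:** In both constructions, each label is a resource type of cost one. A *delay* is an operation on a type of cost zero. Both constructions have size polynomial in $s$, so it suffices to preserve the approximation ratio up to a constant factor.

**Case 1.** For a requirement with $r$ pairs, form a chain of $r$ stages. The stage of a pair has one operation for each of its two labels. Both precede the operations of the next stage. An operation takes one step on the type of its label, or two steps on a type of cost zero. Delays at both ends confine the chain to a window of $2r-1$ steps. The windows of different requirements are disjoint.

A chain fits into its window exactly if both operations of some stage use their label types. One instance of each label type that is used suffices. Hence the label types used by a schedule form a solution, and every solution $B$ gives a schedule of cost at most $|B|$.

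**Case 2.** 1) *Construction.* Put $g=2s$, $H=sg^2$ and $\mu_h=(g+1)^h$. Add a *guard* type of cost one.

For each requirement with $r$ pairs, choose *anchor* times
$$z_{1,1},\dots,z_{1,H},\ o_1,\ z_{2,1},\dots,z_{2,H},\ o_2,\ \dots,\ o_{r-1},\ z_{r,1},\dots,z_{r,H}$$
in increasing order. All anchors of all requirements are distinct positive multiples of $10\mu_{H+1}$. The latency bound is the next such multiple.

For each requirement and each *level* $h=1,\dots,H$, write $\mu=\mu_h$ and form the chain

stage 1, guard 1, stage 2, …, guard $r-1$, stage $r$.

A guard is one operation of the guard type with execution time $g\mu$. Stage $i$ consists of $2g$ independent operations with execution time $\mu$, namely $g$ for each label of pair $i$.

Write the start time of guard $i$ as $o_i+x_i$, and define the constants $x_0=\mu$ and $x_r=-(g+1)\mu$. Insert delays of the following positive lengths:

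- $z_{1,h}+\mu$ before stage $1$;
- $o_i-z_{i,h}-(g+3)\mu$ between stage $i$ and guard $i$;
- $z_{i+1,h}-o_i-g\mu$ between guard $i$ and stage $i+1$;
- $\bar L-z_{r,h}-2\mu$ after stage $r$.

These delays can be scheduled exactly if every stage $i$ lies in the window
$$\big[\,z_{i,h}+x_{i-1},\ \ z_{i,h}+x_i+(g+3)\mu\,\big). \tag{6.1}$$

2) *From a solution $B$ to a schedule.* For each requirement, choose a pair $j$ contained in $B$. At every level, put $x_i=\mu$ for $i<j$ and $x_i=-(g+1)\mu$ for $i\ge j$.

The window of stage $j$ has length $\mu$, and we use $g$ instances of each of its two types. Every other window has length $(g+3)\mu$, and one instance per type suffices.

A guard of level $h$ occupies either $[o_i+\mu_h,\,o_i+\mu_{h+1})$ or $[o_i-\mu_{h+1},\,o_i-\mu_h)$. Thus guards of different levels are disjoint. All guards and stages lie within $2\mu_{H+1}$ of their anchors, so those with different anchors are disjoint as well. Since $|B|\ge 2$, the cost is at most
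$$g|B|+|A|+1\le2g|B|.$$

3) *From a schedule of cost $c$ to a solution.* If $c\ge g^2$, take $B=A$. Then $|B|\le c/g$.

Otherwise, fewer than $g^2$ guards are busy at each of the at most $s$ anchors $o_i$. Since $H=sg^2$, there is a level at which no guard is busy at its anchor. At this level, each $x_i$ is either positive or at most $-g\mu$.

In each chain, $x_0$ is positive and $x_r\le-g\mu$. Hence there is an index $i$ with $x_{i-1}>0$ and $x_i\le-g\mu$. The window (6.1) of this stage is shorter than $3\mu$, so both of its types have allocation at least $g/3$. The labels with allocation at least $g/3$ therefore form a solution $B$ with $|B|\le3c/g$.

By 2) and 3), the approximation ratio is preserved up to a factor of six. □

# Chapter 7: Summary and Conclusions

For prescribed resource demands, cost minimization under exact timing constraints has a relaxation in the start times and the allocation with integrality gap $\mathcal O(\Delta\log^4n)$. The same ratio is attained in randomized polynomial time, also for pipelined resources, maximal time lags, and loops with fully-static bindings. The latency bound enters the running time only through its binary length. The flow and time-indexed relaxations, in comparison, have gap $\Omega(\sqrt n)$ already for unit execution times.

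Under the complexity assumption of Theorem 6.1, a ratio polylogarithmic in $n$ is impossible with module selection or with unrestricted execution times. We do not claim that the exponent four is optimal. By Example 6.1, a sufficiently large improvement for general timing graphs would also improve the approximation of bandwidth.

The results are worst-case statements with large constants, and we have made no experiments. The separation routine of Lemma 3.1 needs only shortest paths and sorting, so a natural next step is to test the spreading constraints in a branch-and-cut algorithm for the flow model.
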